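# Convergence of Deep Fictitious Play for Continuous Mean Field Games: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

DEDA-FP is a deep Fictitious Play algorithm for continuous mean field games, due to Magnino, Shao, Wu, Shen and Laurière. Their main theorem bounds its exploitability by an initial term plus three accumulated learning errors, under two Lipschitz assumptions. We prove that inequality in one paragraph from the same assumptions, provided the initial error is positive and the payoffs and policy distances are finite. Without these provisos the statement is false. Our leading constant depends on the initial error, and an example shows that this is unavoidable, so the inequality does not imply convergence. For monotone games with stable best responses, a second short argument gives a true convergence bound, with the same accumulated errors and constants that depend only on the game.

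## 1 Introduction

Mean field games (MFGs) describe a large population through one representative agent and a flow of distributions [Lasry and Lions, 2007; Huang et al., 2006]. Fictitious Play (FP) looks for an equilibrium by repeatedly responding to the average of past play [Brown, 1951]. In continuous spaces, the response, the average policy and the distribution must all be approximated. DEDA-FP [Magnino et al., 2025] learns each with a neural network, and Theorem 1 of that paper estimates the effect of the three resulting errors.

The published proof passes through two auxiliary exploitabilities and two lemmas. It also imports a recursion and two further lemmas from Elie et al. [2020]. The statement asserts the existence of three constants without saying what they may depend on, and its truth turns on this point.

> **Contributions.** We give a **one-paragraph proof of the published inequality** (Theorem 1), with no recursion and no imported lemma. It requires a positive initial error and finite payoffs and distances. The statement **cannot be proved without provisos**: on the real line, exploitability can diverge although every learning step is exact (Section 5.1).
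>
> Our leading constant is inversely proportional to the initial error, and **this order is optimal** (Section 5.2). In particular, the published inequality is false if its constants must depend on the game alone.
>
> We also prove a **corrected bound with constants that depend on the game alone** (Theorem 2). It changes only the leading term. It needs additional hypotheses, chiefly monotonicity and stability of best responses.

### 1.1 Related Work

Cardaliaguet and Hadikhanloo [2017] brought FP to MFGs. The closest work to ours is Elie et al. [2020], who build on Hadikhanloo [2018] to treat **inexact best responses** in monotone games. Our Lemma 1 is their monotonicity step, rewritten in terms of optimality gaps. Perrin et al. [2020] give its continuous-time counterpart, and Hough [2026] uses a similar decomposition for monotone variational inequalities.

**Rates** for FP in MFGs appear in Lavigne and Pfeiffer [2022] and Yu et al. [2024]. For regularized stopping games, Dianetti et al. [2026] obtain an $O(1/k)$ rate for exact FP. They also use quadratic growth to turn payoff errors into distances, the standard device behind our Assumption 5.

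**Failures** of FP go back to Shapley [1964], and Abernethy et al. [2026] show that convergence can be very slow even in zero-sum games. The boundedness step in Theorem 1 adapts the St. Petersburg argument for bounded utility [Menger, 1934]. We know of no other proof or correction of the DEDA-FP bound.

## 2 Continuous MFGs

**Notations.** States and actions lie in Borel subsets $\mathcal X$ and $\mathcal A$ of Euclidean spaces. Time runs over $t=0,\dots,N_T$. A flow is a sequence $\mu=(\mu_t)$ of laws on $\mathcal X$, and a policy is a sequence of kernels $\pi_t(\cdot|x)$ on $\mathcal A$. With $W_1$ the Wasserstein distance, set
$$
d(\mu,\nu)=\max_t W_1(\mu_t,\nu_t),\qquad 
d_\Pi(\pi,\pi')=\max_t\int_{\mathcal X}W_1\big(\pi_t(\cdot|x),\pi'_t(\cdot|x)\big)\,dx .
$$

**Dynamics and rewards.** The initial law $\mu_0$ is fixed. An agent using $\pi$ against $\mu$ draws $a_t\sim\pi_t(\cdot|x_t)$ and $x_{t+1}\sim P_t(\cdot|x_t,a_t,\mu_t)$, and earns
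$$
J(\pi,\mu)=\mathbb E^{\pi,\mu}\sum_{t=0}^{N_T}r(x_t,a_t,\mu_t).
$$
The flow $\mu^\pi$ is defined recursively by requiring $\mu_t^\pi$ to be the law of $x_t$ when $\pi$ is used against $\mu^\pi$.

**Nash equilibrium.** As in Magnino et al., best responses are assumed to exist. The *optimality gap* and the *exploitability* are
$$
R(\pi,\mu)=\max_{\pi'}J(\pi',\mu)-J(\pi,\mu),\qquad \mathcal E(\pi)=R(\pi,\mu^\pi).
$$
Equilibrium policies are those with $\mathcal E(\pi)=0$. We write $B=\sup_\pi\mathcal E(\pi)$.

**Lotteries.** A lottery $\sigma$ selects one of finitely many policies at random before play starts. The quantities $J(\sigma,\mu)$, $R(\sigma,\mu)$ and $\mu^\sigma$ are defined in the same way. The first two are affine in $\sigma$.

## 3 The DEDA-FP algorithm

The algorithm starts from a policy $\bar\pi_0$ and a flow $\bar G_0$. Iteration $k\ge1$ has three steps.

1. Deep reinforcement learning gives an approximate best response $\pi_k^*$ to $\bar G_{k-1}$.
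2. Supervised learning gives an approximation $\bar\pi_k$ of the average $\Pi_k$ of $\pi_1^*,\dots,\pi_k^*$.
3. A conditional normalizing flow gives an approximation $\bar G_k$ of $\mu^{\bar\pi_k}$.

The analysis sees the solvers only through their errors, so any such sequence is called a *run*.

**The average policy.** Let $\sigma_k$ be the uniform lottery over $\pi_1^*,\dots,\pi_k^*$, and let $m_k=\mu^{\sigma_k}$. We take $\Pi_k$ to be the conditional law of $a_t$ given $x_t$ in this population. This is the density-weighted averaging of Magnino et al. [2025, App. C]. By induction on $t$, the pair $(x_t,a_t)$ has the same law under $\Pi_k$ as under $\sigma_k$, an observation that goes back to Derman and Strauch [1966]. Hence
$$
\mu^{\Pi_k}=m_k,\qquad E_k:=\mathcal E(\Pi_k)=R(\sigma_k,m_k). \tag{1}
$$
Only Theorem 2 uses this convention. Theorem 1 and the counterexamples also apply to the unweighted, state-by-state average.

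## 4 On the convergence bound for DEDA-FP

The three **error sources** are the following.

1. **Best response error:** $\epsilon_{br}^k=R(\pi_k^*,\bar G_{k-1})$.
2. **Average policy error:** $\epsilon_{sl}^k=d_\Pi(\bar\pi_k,\Pi_k)$.
3. **Distribution error:** $\epsilon_{cnf}^k=d(\bar G_k,\mu^{\bar\pi_k})$.

Constants in the assumptions are positive and depend only on the game.

**Assumption 1 (Lipschitz payoff).** $|J(\pi,\mu)-J(\pi,\nu)|\le L\,d(\mu,\nu)$ for all $\pi,\mu,\nu$.

**Assumption 2 (Lipschitz mean field).** $d(\mu^\pi,\mu^{\pi'})\le L_{MF}\,d_\Pi(\pi,\pi')$ for all $\pi,\pi'$.

Let $e_k^{\rm true}=\mathcal E(\bar\pi_k)$ and
$$
\Sigma_k=\frac1k\sum_{i=1}^{k-1}\Big[(i+1)\epsilon_{br}^{i+1}+C_1\big(\epsilon_{sl}^{i+1}+\epsilon_{cnf}^{i+1}\big)+\frac{C_2}{i}\Big].
$$
Magnino et al. assert that Assumptions 1 and 2 yield constants $C_0,C_1,C_2>0$, understood to be independent of $k$, such that
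$$
e_k^{\rm true}<C_0\,e_0^{\rm cnf}+\Sigma_k. \tag{$\star$}
$$
They do not define the initial error $e_0^{\rm cnf}$. The natural meanings are $d(\bar G_0,\mu^{\bar\pi_0})$ and $R(\bar\pi_0,\bar G_0)$, and everything below holds for both. At $k=1$, $(\star)$ reads $e_1^{\rm true}<C_0e_0^{\rm cnf}$, so it requires $e_0^{\rm cnf}>0$.

**Theorem 1 (The published inequality).** *Let Assumptions 1 and 2 hold, with $J$ and $d_\Pi$ finite for all policies. Then $B<\infty$. Every run with $e_0^{\rm cnf}>0$ satisfies $(\star)$ for all $k\ge1$, with $C_0=(B+1)/e_0^{\rm cnf}$ and any $C_1,C_2>0$. The same conclusions hold whenever $r$ is bounded, even if $d_\Pi$ takes infinite values.*

The term $\Sigma_k$ plays no part in the proof. No other proof can improve the order of $C_0$, because Section 5.2 gives a game in which $(\star)$ forces $C_0\ge1/e_0^{\rm cnf}$. A convergence guarantee therefore needs more structure.

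**Assumption 3 (Regular averaging).**
(a) $d(m_k,m_{k-1})\le D/k$ for $k\ge2$.
(b) $|J(\pi,\mu)-J(\pi',\mu)|\le L_\Pi\,d_\Pi(\pi,\pi')$ for all $\pi,\pi',\mu$.

**Assumption 4 (Monotonicity).** $J(\sigma,\mu^\sigma)+J(\tau,\mu^\tau)\le J(\sigma,\mu^\tau)+J(\tau,\mu^\sigma)$ for all lotteries $\sigma,\tau$.

**Assumption 5 (Stable best responses).** $\big|\sqrt{R(\pi,\mu)}-\sqrt{R(\pi,\nu)}\big|\le S\,d(\mu,\nu)$ for all $\pi,\mu,\nu$.

The published proof already relies on Assumptions 3(a) and 4 through the results it imports. Assumption 5 is a consequence of strong concavity. Appendix A verifies all five assumptions for a class of continuous games.

**Theorem 2 (Convergence with uniform constants).** *Let Assumptions 1–5 hold, with $B<\infty$. Every run satisfies, for all $k\ge2$,*
$$
e_k^{\rm true}<C_0\,\epsilon_{sl}^k+\Sigma_k,
$$
*where $C_0=L_\Pi+2LL_{MF}$, $\;C_1=2(L+S^2D)\max(1,L_{MF})$ and $C_2=2B+2S^2D^2$.*

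Thus $e_k^{\rm true}\to0$ whenever $k\epsilon_{br}^k$, $\epsilon_{sl}^k$ and $\epsilon_{cnf}^k$ are finite and tend to zero. If $\epsilon_{sl}^k$ is nonincreasing, then $\epsilon_{sl}^k\le\frac2k\sum_{j=2}^k\epsilon_{sl}^j$. In that case $(\star)$ itself holds for $k\ge2$ with uniform constants, after replacing $C_1$ by $C_1+2C_0$.

Both theorems are proved in Appendix B. The proofs do not use Section 5 or Appendix A.

## 5 Counterexamples

**Common environment.** Let $N_T=1$ and $\mathcal X=\mathcal A$. The law $\mu_0$ is uniform on the unit ball $U$ of $\mathbb R$ or $\mathbb R^2$, and $x_1=a_0$. The reward is $f(x,z)$, where $z$ is the population mean. The reward at time 0 does not depend on the policy, so
$$
R(\pi,\mu)=\max_x f(x,z)-\mathbb E^\pi f(x_1,z),\qquad z=\int x\,\mu_1(dx).
$$
Each $f$ below is Lipschitz in $z$, uniformly in $x$, which gives Assumption 1. Coupling the actions state by state gives Assumption 2 with $L_{MF}=1$, since $\mu_0$ has density at most 1. Assumption 3(a) holds if $\mathcal X$ is bounded, and 3(b) holds if $f$ is uniformly Lipschitz in $x$.

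Let $[y]$ be the policy that plays $y$ when $t=0$ and $x\in U$, and plays $0$ otherwise. In Sections 5.1–5.3 we start from $\bar\pi_0=[0]$ and $\bar G_0=\mu^{[z_0]}$ with $z_0\ne0$. Then $e_0^{\rm cnf}$ is positive and tends to zero with $z_0$. All later steps are exact, so $\Sigma_k=O(\log k/k)$. If $b(z)$ maximizes $f(\cdot,z)$, the mean $z_k$ of $m_k$ at time 1 obeys
$$
kz_k=(k-1)z_{k-1}+b(z_{k-1}). \tag{2}
$$

### 5.1 Divergence on the line

**Environment:** $\mathcal X=\mathbb R$ and $f(x,z)=-|x-2z|$. We admit flows with finite first moments and policies at finite distance from $[0]$. The only equilibrium flow has $\mu_1=\delta_0$.

**Result:** Here $b(z)=2z$, so $z_k=(k+1)z_0$. Jensen's inequality gives $e_k^{\rm true}\ge(k+1)|z_0|$, while the right side of $(\star)$ is bounded. So $(\star)$ fails for every choice of constants, even ones that depend on the run. In Theorem 1, finiteness on all policies cannot be weakened to finiteness on an arbitrary subclass.

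### 5.2 The leading constant is optimal

**Environment:** $\mathcal X$ is the closed disc of radius 2. Write $p$ for the projection onto $U$ and $\perp$ for a quarter turn. Set
$$
b(z)=p(2z)+p(2z)^\perp,\qquad f(x,z)=-|x-b(z)|^2 .
$$
The only fixed point of $b$ is $0$, so the equilibrium flow is unique. Theorem 1 applies and Assumption 3 holds. Assumption 5 holds because $\sqrt R=\|x_1-b(z)\|_{L^2}$ and $b$ is Lipschitz.

**Result:** The components of $b(z)$ along $z$ and along $z^\perp$ both equal $\min(2|z|,1)$. Projecting (2) on the direction of $z_{k-1}$ gives
$$
|z_k|\ge\min\big((1+\tfrac1k)|z_{k-1}|,\tfrac12\big),\qquad\text{hence}\qquad |z_k|\ge\min\big((k+1)|z_0|,\tfrac12\big).
$$
For all large $k$, Jensen's inequality yields $e_k^{\rm true}\ge|z_k-b(z_k)|^2\ge1$. Letting $k\to\infty$ in $(\star)$ gives $C_0\ge1/e_0^{\rm cnf}$, and $e_0^{\rm cnf}$ can be arbitrarily small. The example also shows that Theorem 2 fails without Assumption 4.

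### 5.3 Monotonicity is not enough

**Environment:** $\mathcal X$ is the closed unit disc and $f(x,z)=\langle x,z^\perp\rangle$. This is the disc game of Balduzzi et al. [2019]. Assumptions 1–4 hold, the last with equality.

**Result:** The response $b(z)=z^\perp/|z|$ is a unit vector orthogonal to $z$. By (2), $|kz_k|^2=k$, so $e_k^{\rm true}=|z_k|=k^{-1/2}$. This eventually exceeds $\Sigma_k$, so Theorem 2 fails without Assumption 5. Letting $z_0\to0$ shows that $(\star)$ with uniform constants fails here too.

### 5.4 The last supervised error

**Environment:** $\mathcal X=[-1,1]$ and $f(x,z)=-|x|^q$. There is no interaction. Best responses and distributions are exact, so $\Pi_k=[0]$.

**Result:** For $q=2$ all five assumptions hold. Suppose the only supervised error is $\bar\pi_k=[1]$, at one late iteration $k$. Then $e_k^{\rm true}=1$, while $\Sigma_k$ and $e_0^{\rm cnf}$ can be arbitrarily small. So Theorem 2 needs the term $C_0\epsilon_{sl}^k$.

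For $q=1/2$ only Assumption 3(b) fails. Taking $\bar\pi_k=[\eta]$ for every $k$ gives $e_k^{\rm true}=\sqrt\eta$, whereas the bound of Theorem 2 tends to $2(C_0+C_1)\eta$. Small $\eta>0$ shows that 3(b) cannot be dropped.

## 6 Conclusion and Limitations

**Conclusions.** Under the two Lipschitz assumptions, $(\star)$ follows from boundedness of the exploitability and does not imply convergence. The published argument suggests more because of two steps in its first lemma. It identifies $R(\pi_{k+1}^*,\bar G_{k+1})$ with $\epsilon_{br}^{k+1}=R(\pi_{k+1}^*,\bar G_k)$. It also adapts estimate (8) of Elie et al. [2020] without their monotonicity hypothesis and without their term for the distance between consecutive responses. Assumptions 4 and 5 supply what is missing.

**Limitations and future work.** Neither theorem is the unqualified published statement, which is false. Theorem 2 has stronger hypotheses and is proved only for density-weighted averaging. We do not claim that its $\log k/k$ rate for exact runs is optimal. Like the original, it does not in general cover rewards that depend on pointwise values of the density, since these need not satisfy Assumption 1.

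## A Model Assumptions

**Averaging.** If $P$ does not depend on the mean field, then $m_k=(1-\frac1k)m_{k-1}+\frac1k\mu^{\pi_k^*}$. For bounded $\mathcal X$, Assumption 3(a) follows with $D=\operatorname{diam}\mathcal X$.

**Monotonicity.** If in addition $r=r_0(x,a)+f(x,\mu)$, Assumption 4 follows by summing over time the Lasry–Lions condition
$$
\int\big(f(x,\mu)-f(x,\nu)\big)\,(\mu-\nu)(dx)\le0. \tag{3}
$$

**A class satisfying all five assumptions.** Let $\mathcal A$ be compact and convex, and let $\mu_0$ have a bounded, compactly supported density. Let $x_{t+1}=x_t+a_t+\xi_t$, with independent noises uniform on a cube. Take for $\mathcal X$ a closed ball containing all states reachable by time $N_T$. Let $r=-c|a|^2+f(x,\mu)$ with $c>0$, where:

- $f$ is bounded, continuous, concave in $x$, and satisfies (3);
- $f(\cdot,\mu)-f(\cdot,\nu)$ has supremum norm and Lipschitz constant at most $\beta W_1(\mu,\nu)$.

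An example is the smoothed beach bar reward $f=-c_1|x-x_{\rm bar}|^2-c_2(\rho*\mu)(x)$, with $\rho$ a centered Gaussian and $0\le c_2\|\nabla^2\rho\|_\infty\le2c_1$.

Assumption 1 holds with $L=(N_T+1)\beta$, and Assumptions 3(a) and 4 were checked above.

For Assumptions 2 and 3(b), note that all state densities are bounded by some $M$. The transition density is $\ell$-Lipschitz in $a$ for the $L^1$ norm, for some $\ell$. So $h_t=\|\mu_t^\pi-\mu_t^{\pi'}\|_{L^1}$ satisfies
$$
h_0=0,\qquad h_{t+1}\le h_t+\ell M\,d_\Pi(\pi,\pi').
$$
Assumption 2 follows because $\mathcal X$ is bounded. The expected rewards at time $t$ differ by at most $\|r\|_\infty h_t+M\operatorname{Lip}_a(r)\,d_\Pi(\pi,\pi')$, which gives 3(b).

For Assumption 5, realize all policies as adapted action processes $\alpha$ on one probability space, with $\|\alpha\|^2=\mathbb E\sum_t|\alpha_t|^2$. With compact actions, bounded continuous rewards and continuous dynamics, backward induction gives a Markov policy that is optimal among all adapted processes [Hernández-Lerma and Lasserre, 1996, Ch. 3]. Let $\alpha^\mu$ be its action process for the flow $\mu$.

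States are affine in $\alpha$, so $J(\alpha,\mu)+c\|\alpha\|^2$ is concave. Hence $R(\alpha,\mu)\ge c\|\alpha-\alpha^\mu\|^2$. Using $\alpha^\mu$ as a competitor against $\nu$, we obtain
$$
\begin{aligned}
R(\alpha,\mu)-R(\alpha,\nu)&\le\big[J(\alpha^\mu,\mu)-J(\alpha^\mu,\nu)\big]-\big[J(\alpha,\mu)-J(\alpha,\nu)\big]\\
&\le\beta\,d(\mu,\nu)\sum_t\mathbb E\big|x_t^{\alpha^\mu}-x_t^\alpha\big|\\
&\le\beta N_T^{3/2}c^{-1/2}\,d(\mu,\nu)\sqrt{R(\alpha,\mu)} .
\end{aligned}
$$
By symmetry we may suppose $R(\alpha,\mu)>R(\alpha,\nu)$. Dividing by $\sqrt{R(\alpha,\mu)}+\sqrt{R(\alpha,\nu)}$ gives Assumption 5 with $S=\beta N_T^{3/2}c^{-1/2}$.

## B Proof of the convergence bounds

A maximum of $L$-Lipschitz functions is $L$-Lipschitz, so Assumption 1 gives
$$
|R(\pi,\mu)-R(\pi,\nu)|\le2L\,d(\mu,\nu). \tag{4}
$$

### B.1 Proof of Theorem 1

Fix a policy $\pi^0$ that always plays one action $a^0$. Let $\nu=\mu^{\pi^0}$ and $Z=\sum_t r(x_t,a_t,\nu_t)$. By (4) and Assumption 2,
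$$
\mathcal E(\pi)\le\max_{\pi'}J(\pi',\nu)+\Phi(\pi),\qquad 
\Phi(\pi):=\mathbb E^{\pi,\nu}|Z|+2LL_{MF}\,d_\Pi(\pi,\pi^0),
$$
and $\Phi(\pi)$ is finite for every $\pi$ by hypothesis. If $\pi\ge\lambda\pi'$ as kernels, with $0<\lambda\le1$, then $\Phi(\pi)\ge\lambda^{N_T+1}\Phi(\pi')$, because a trajectory involves $N_T+1$ action draws and $W_1(\cdot,\delta_{a^0})$ is linear. Were $\Phi$ unbounded, we could choose $\pi^n$ with $\Phi(\pi^n)\ge n2^{n(N_T+1)}$. The policy $\sum_{n\ge1}2^{-n}\pi^n$ would then have $\Phi\ge n$ for every $n$, a contradiction. Hence $B<\infty$. When $r$ is bounded, $B\le2(N_T+1)\|r\|_\infty$ holds directly. In both cases,
$$
e_k^{\rm true}\le B<B+1=C_0e_0^{\rm cnf}\le C_0e_0^{\rm cnf}+\Sigma_k. \qquad\blacksquare
$$

### B.2 Proof of Theorem 2

We follow the exploitability $E_k$ of the exact average and pass to the learned policy only at the end.

**Lemma 1.** *Under Assumption 4, for $i\ge1$ and $\pi=\pi_{i+1}^*$,*
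$$
(i+1)E_{i+1}-iE_i\le(i+1)R(\pi,m_{i+1})-iR(\pi,m_i).
$$

*Proof.* The map $\Delta(\sigma)=R(\sigma,m_{i+1})-R(\sigma,m_i)$ is affine, and Assumption 4 says that $\Delta(\sigma_i)\le\Delta(\sigma_{i+1})$. Since $(i+1)\sigma_{i+1}=i\sigma_i+\pi$, this means $\Delta(\sigma_i)\le\Delta(\pi)$. By (1),
$$
(i+1)E_{i+1}-iE_i=R(\pi,m_{i+1})+i\Delta(\sigma_i)\le R(\pi,m_{i+1})+i\Delta(\pi). \qquad\square
$$

Put $u=\sqrt{R(\pi_{i+1}^*,m_i)}$. Lemma 1 and Assumptions 3(a) and 5 give
$$
(i+1)E_{i+1}-iE_i\le(i+1)\Big(u+\frac{SD}{i+1}\Big)^2-iu^2=u^2+2SDu+\frac{S^2D^2}{i+1}.
$$
Write $\epsilon=\epsilon_{br}^{i+1}$ and $\delta=d(m_i,\bar G_i)$. Assumption 2 gives $\delta\le L_{MF}\epsilon_{sl}^i+\epsilon_{cnf}^i$. By (4), Assumption 5 and the AM–GM inequality, respectively,
$$
u^2\le\epsilon+2L\delta,\qquad u\le\sqrt\epsilon+S\delta,\qquad 2SD\sqrt\epsilon\le i\epsilon+\frac{S^2D^2}{i}.
$$
Therefore
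$$
(i+1)E_{i+1}-iE_i\le(i+1)\epsilon_{br}^{i+1}+C_1\big(\epsilon_{sl}^i+\epsilon_{cnf}^i\big)+\frac{2S^2D^2}{i}.
$$
Sum over $2\le i\le k-1$. Each term on the right is bounded by a distinct term of $k\Sigma_k$. The term $C_2/1$ of $k\Sigma_k$ is still unused, and it exceeds $2E_2$ because $E_2\le B$. Thus $E_k<\Sigma_k$. Finally, (4) and Assumptions 2 and 3(b) give
$$
e_k^{\rm true}\le R(\bar\pi_k,m_k)+2LL_{MF}\,\epsilon_{sl}^k\le E_k+C_0\epsilon_{sl}^k<\Sigma_k+C_0\epsilon_{sl}^k. \qquad\blacksquare
$$
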